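\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}
\def\mkvc{\textsc{max $k$-vertex cover}\xspace}
\def\sol{\mathrm{sol}}
\def\opt{\mathrm{opt}}
\def\SOL{\mathrm{SOL}}
\def\cov{\mathrm{cov}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}

\title{A 0.963 inapproximability bound for maximum $k$-vertex cover in bipartite graphs under the Small-Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the known approximation ratios for \mkvc in bipartite graphs can be improved. Assuming the Small-Set Expansion Hypothesis, we prove that ratio~$0.963$ is \textbf{NP}-hard to achieve, even in simple unweighted graphs. Under the same hypothesis we find, to first order as $\eps\to0$, the approximation threshold near two polynomial cases. It is $1-(\frac12+o(1))\eps$ when the degrees in each color class agree up to a factor $1+\eps$, and $1-(\frac12+o(1))\sqrt\eps$ when some $k$ vertices cover a $1-\eps$ fraction of the edges. Both thresholds are attained by purely combinatorial algorithms.
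\end{abstract}

\section{Introduction}\label{intro}

An instance of \mkvc consists of a graph and an integer~$k$. A set of vertices covers the edges that have an endpoint in it, and one looks for $k$ vertices covering as many edges as possible. Unlike \textsc{min vertex cover}, this problem is \textbf{NP}-hard in bipartite graphs~\cite{AS14,CMPS,JV}.

The greedy algorithm has ratio $1-1/e$~\cite{HP}. Linear programming gives~$3/4$ in general graphs~\cite{AgS} and~$8/9$ in bipartite ones~\cite{CMPS}. Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} ask how well purely combinatorial methods can do in the bipartite case. They give such an algorithm and report, from a computer assisted analysis, a ratio of~$0.821$. The best published ratio we know of comes from the semidefinite algorithm of Raghavendra and Tan~\cite{RT} with the preprocessing of Manurangsi~\cite{M19}. It holds in all graphs and is numerically about~$0.929$.

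For general graphs, Austrin and Stankovi\'c~\cite{AuS} prove a numerically matching bound under the Unique Games Conjecture. For bipartite graphs we know of no published explicit inapproximability ratio, and the preprint~\cite{P19} even announces an approximation schema.\footnote{Theorem~\ref{main} excludes such a schema, unless the Small-Set Expansion Hypothesis fails or $\mathbf{P}=\mathbf{NP}$. Inequality~(5) of~\cite{P19} credits optimal vertices missed by a partial solution with their coverage in the optimum, although the partial solution may already cover these edges.}

Two cases of the bipartite problem are polynomial. In a semi-regular graph, where the degree is constant in each color class, some optimal solution lies in a single class~\cite{BEPS}. In particular, the bipartite double cover of a hard regular instance is easy. Also, if $k$ vertices can cover all the edges, then K\H{o}nig's theorem lets us find them.

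\medskip\noindent
\textbf{Our Contribution.} Assuming the Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer~\cite{RS}, we prove three bounds for simple unweighted bipartite graphs.
\begin{itemize}
\item Ratio $0.963$ is \textbf{NP}-hard to achieve (Theorem~\ref{main}). We do not claim that this constant is optimal.
\item If the degrees in each class agree up to a factor $1+\eps$, the better of the two one-class solutions has ratio $1-\eps/2$. For any $c<1/2$ and all small~$\eps$, ratio $1-c\eps$ is \textbf{NP}-hard (Theorem~\ref{reghard}).
\item If $k$ vertices can cover a $1-\eps$ fraction of the edges, minimum cuts give ratio $1-\sqrt\eps/2$. For any $c<1/2$ and all small~$\eps$, ratio $1-c\sqrt\eps$ is \textbf{NP}-hard (Theorem~\ref{covhard}).
\end{itemize}
Near the two polynomial cases, this answers the question of~\cite{BEPS}: under SSEH and $\mathbf{P}\neq\mathbf{NP}$, no polynomial algorithm beats the combinatorial ones to first order. No proof is computer assisted.

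The three bounds come from one gap problem (Theorem~\ref{gap}). Its closest predecessor is due to Raghavendra, Steurer and Tulsiani~\cite[Theorem~3.5]{RST}, whose method was adapted to bicliques in~\cite{M17}. Their no-instances expand like a Gaussian graph, and their yes-instances have a sparse cut whose value is tied to the Gaussian correlation. We need a two-set version in which, for a \emph{fixed} correlation, the yes-instances have two large sets with arbitrarily few edges between them. We borrow symmetrized tuples of vertices from~\cite{RS} and blank coordinates from~\cite{RST}, and we put blanks on one side only. The analysis uses the Gaussian functional of Mossel and Neeman~\cite{MN} and the coordinate-by-coordinate argument of De, Mossel and Neeman~\cite{DMN}.

\section{Preliminaries}\label{prelim}

The lower bounds are obtained in three steps:\\
\textbf{1.}~from a small-set expansion instance, build a regular bipartite graph that either has a large, almost independent set meeting both classes, or has at least a Gaussian number of edges between any two sets;\\
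\textbf{2.}~destroy its regularity by a fixed gadget, so that one-class solutions become poor;\\
\textbf{3.}~in the second case, bound all solutions by an inequality on Gaussian probabilities.

We write $B=(V_1,V_2,E)$ for a bipartite graph, $\cov(K)$ for the number of edges covered by~$K$, and $\opt$ for the optimum. Since $\cov$ is monotone, we allow solutions with at most $k$ vertices. A ratio $r$ is \textbf{NP}-hard on a family of instances if a polynomial algorithm returning a solution of value at least $r\cdot\opt$ on this family would imply $\mathbf{P}=\mathbf{NP}$.

The \emph{expansion} of a set $S$ in a regular graph is the probability that a random neighbor of a random vertex of $S$ lies outside~$S$.

\medskip\noindent
\textbf{Small-Set Expansion Hypothesis~\cite{RS,RST}.} \emph{For every $\eta>0$ there is $\delta\in(0,\eta]$ such that, given a regular graph $G$ on $n$ vertices with $\delta n$ an integer, it is \textbf{NP}-hard to distinguish between the following cases. Yes: some set of $\delta n$ vertices has expansion at most~$\eta$. No: all sets of $\delta n$ vertices have expansion at least $1-\eta$.}

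\medskip
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $\alpha\in(0,1)$, set $\rho=\sqrt\alpha$ and $\sigma=\sqrt{1-\alpha}$. Let $Z,Z'$ be jointly normal standard variables with correlation~$-\rho$, and define, for $s,t\in[0,1]$,
\[
J(s,t)=J_\alpha(s,t)=\Pr\left[Z\le\Phi^{-1}(s),\ Z'\le\Phi^{-1}(t)\right].
\]
The function $J$ is symmetric. It is non-decreasing and $1$-Lipschitz in each variable, and positive and smooth on $(0,1)^2$. The classical results of Slepian and Sheppard give $J(s,t)\le st$ and $J(\frac12,\frac12)=\arccos(\rho)/(2\pi)$.

Let $a=\Phi^{-1}(s)$ and $b=\Phi^{-1}(t)$, and let $\psi$ be the density of $(Z,Z')$ at $(a,b)$. Conditioning on $Z$ or on $Z'$, and then differentiating again, we get
\begin{gather}
\partial_sJ=\Phi\Big(\frac{b+\rho a}{\sigma}\Big),\qquad
\partial_tJ=\Phi\Big(\frac{a+\rho b}{\sigma}\Big),\label{first}\\
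\partial_{ss}J=\frac{\rho\psi}{\varphi(a)^2},\qquad
\partial_{st}J=\frac{\psi}{\varphi(a)\varphi(b)},\qquad
\partial_{tt}J=\frac{\rho\psi}{\varphi(b)^2}.\label{second}
\end{gather}
Finally, for fixed $\alpha$,
\begin{equation}\label{tail}
J(s,1-2s)=(1-o(1))\,s\qquad\text{as } s\to0.
\end{equation}
Indeed, with $z=\Phi^{-1}(2s)$ we have $0\le s-J(s,1-2s)\le\Pr[Z-Z'\le 2z]=\Phi\big(z\sqrt{2/(1+\rho)}\big)$. This is $o(\Phi(z))$ because $\rho<1$.

\section{Two easy approximation results}\label{easy}

The two algorithms of this section are elementary. Section~\ref{tight} gives the matching lower bounds. Throughout, $0<\eps<1$.

\subsection{Almost semi-regular graphs}

Call $B$ \emph{$\eps$-semi-regular} if, in each class, the maximum degree is at most $1+\eps$ times the minimum degree. For $i=1,2$, take the $\min\{k,|V_i|\}$ vertices of largest degree in~$V_i$, and return the better of these two solutions.

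\begin{proposition}\label{regalg}
On $\eps$-semi-regular graphs this algorithm has ratio at least $\frac{2+\eps}{2+2\eps}\ge1-\frac\eps2$.
\end{proposition}

\begin{proof}
Let $\sol$ be the value returned, and let an optimal solution have $k_i$ vertices in~$V_i$, with $k_1+k_2=k$. The algorithm is exact if some $k_i$ is zero or some $|V_i|$ is at most~$k$, so assume otherwise. Let $D_i$ be the sum of the $k_i$ largest degrees in~$V_i$, and set $\beta=1/(1+\eps)$ and $z=k_2/k_1$. Every degree in $V_i$ is at least $\beta D_i/k_i$. Hence $\sol\ge(1+\beta z)D_1$ and $\sol\ge(1+\beta/z)D_2$. Since $\opt\le D_1+D_2$,
\[
\frac{\opt}{\sol}\le\frac1{1+\beta z}+\frac1{1+\beta/z}
=1+\frac{1-\beta^2}{1+\beta^2+\beta(z+1/z)}\le\frac2{1+\beta},
\]
as claimed.\qed
\end{proof}

\subsection{Almost coverable instances}

Call $(B,k)$ \emph{$\eps$-coverable} if $\opt\ge(1-\eps)|E|$. We use the standard Lagrangian approach to partial covering (see~\cite{KPS}). It amounts to rounding the linear program of~\cite{CMPS}, and we only keep track of the dependence on~$\eps$.

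\begin{proposition}\label{covalg}
On $\eps$-coverable instances, a polynomial algorithm using only minimum cuts and sorting has ratio at least $\frac{2}{2+\sqrt\eps}\ge1-\frac{\sqrt\eps}2$.
\end{proposition}

\begin{proof}
For $\lambda>0$, a set maximizing $\cov(K)-\lambda|K|$ is found by a minimum cut. The network has arcs of capacity $\lambda$ from the source to $V_1$ and from $V_2$ to the sink, and a unit arc from $V_1$ to $V_2$ for each edge. The maximum is piecewise linear in~$\lambda$, with breakpoints among the fractions $i/j$, where $1\le i\le|E|$ and $1\le j\le|V_1|+|V_2|$. Compute a maximizer in each open interval delimited by these fractions. The first is a minimum vertex cover and the last is empty. If the first has at most $k$ vertices, return it. Otherwise two consecutive maximizers $K^+$ and $K^-$ satisfy $|K^-|\le k<|K^+|$, and both are optimal at the common endpoint $\lambda$ of their intervals.

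Let $c=\cov(K^+)$, and define $\mu,p,w\in(0,1]$ by
\[
k=\mu|K^-|+(1-\mu)|K^+|,\quad \cov(K^-)=(1-p)c,\quad |K^-|=(1-w)|K^+|.
\]
Optimality at $\lambda$ gives $\opt\le\mu\,\cov(K^-)+(1-\mu)c=(1-\mu p)c$. In particular $x:=\sqrt{\mu p}\le\sqrt\eps$.

Given a set of edges covered by~$K^+$, assign each to an endpoint in~$K^+$. The $j$ most loaded vertices then cover at least a $j/|K^+|$ fraction of this set. In this way we build two solutions:
\begin{itemize}
\item $\SOL_1$ consists of $k=(1-\mu w)|K^+|$ vertices of~$K^+$. It covers at least $(1-\mu w)c$ edges.
\item $\SOL_2$ consists of $K^-$ and $(1-\mu)w|K^+|$ vertices of~$K^+$, chosen for the at least $pc$ edges covered by $K^+$ and not by~$K^-$. It covers at least $(1-p+(1-\mu)wp)c$ edges.
\end{itemize}
The better one covers at least $(1-z)c$ edges, where $z=\min\{\mu w,\ p-(1-\mu)wp\}$. Adding the two upper bounds on $z$ with coefficients $(1-\mu)p$ and $\mu$ gives $(\mu+p-\mu p)z\le\mu p$. Since $\mu+p\ge2x$, we get $z\le x/(2-x)$. The ratio is thus at least $\frac{1-z}{1-x^2}\ge\frac{2}{2+x-x^2}\ge\frac2{2+\sqrt\eps}$.\qed
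\end{proof}

\section{A 0.963 bound for the bipartite max $k$-vertex cover}\label{bound}

\begin{theorem}\label{main}
Assuming SSEH, ratio $0.963$ is \textbf{NP}-hard for \mkvc in simple unweighted bipartite graphs.
\end{theorem}

\subsection{The gap problem}

Let $\Gamma$ be a regular bipartite graph of degree $d\ge1$, with classes $X$ and $Y$ of size~$N$. For $f:X\to[0,1]$ and $g:Y\to[0,1]$, let $\bar f$ and $\bar g$ be their averages, and let $e(f,g)$ be the average of $f(x)g(y)$ over the edges $xy$ of~$\Gamma$. We identify sets with their indicator functions. The next theorem is proved in Section~\ref{analysis}.

\begin{theorem}\label{gap}
Fix a rational $\alpha\in(0,1)$, and $q,\gamma\in(0,1)$. Assuming SSEH, it is \textbf{NP}-hard to distinguish between the following cases for a simple regular bipartite graph~$\Gamma$.
\begin{description}
\item[Yes:] there are $P\subseteq X$ and $Q\subseteq Y$ with
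\[
\Big|\frac{|P|}N-(1-q^\alpha)\Big|\le\gamma,\qquad
\Big|\frac{|Q|}N-q\Big|\le\gamma,\qquad e(P,Q)\le\gamma.
\]
\item[No:] $e(f,g)\ge J_\alpha(\bar f,\bar g)-\gamma$ for all $f:X\to[0,1]$ and $g:Y\to[0,1]$.
\end{description}
\end{theorem}

Let $\Gamma[\ell_1,\ell_2]$ be obtained by replacing each vertex of $X$ by $\ell_1$ twins, each vertex of $Y$ by $\ell_2$ twins, and each edge by a complete bipartite graph. A set of twins defines a function on~$\Gamma$, namely the fraction of the twins of each vertex that it contains. So, in the no-case, two sets containing fractions $s$ and $t$ of the two classes of $\Gamma[\ell_1,\ell_2]$ span at least a $J(s,t)-\gamma$ fraction of its edges. Passing to $\Gamma[\ell,\ell]$ preserves both cases, so we may assume that $N$ is a multiple of any fixed integer.

We will also attach leaves to such graphs. A leaf in a solution can be dropped or replaced by its neighbor, so we only consider solutions without leaves.

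\subsection{A Gaussian inequality}

\begin{lemma}\label{line}
Let $\alpha=3/4$. If $s,t\in[0,1]$ and $8s+14t\ge11$, then $J(s,t)+\frac38t\ge\frac{13}{48}$.
\end{lemma}

\begin{proof}
By monotonicity we may assume $8s+14t=11$. Set $r=7/4$, and write $s=\frac12+rw$ and $t=\frac12-w$ with $|w|\le\frac27$. Let $H(w)=J(s,t)+\frac38t$. Here $\rho=\sqrt3/2$ and $\sigma=1/2$, so $H(0)=\frac1{12}+\frac3{16}=\frac{13}{48}$. We show that this is the minimum of the continuous function~$H$.

Let $\Psi=\Phi-\frac12$. For $|w|<\frac27$, define $a$ and $b$ by $\Psi(a)=rw$ and $\Psi(b)=w$, so that $\Phi^{-1}(s)=a$ and $\Phi^{-1}(t)=-b$. Put $v=\sqrt3a-2b$ and $u=2a-\sqrt3b$. By~(\ref{first}), and since $(r-1)/2=3/8$,
\[
H'(w)=r\Phi(v)-\Phi(u)-\tfrac38=r\Psi(v)-\Psi(u).
\]
This is an odd function of~$w$, so it suffices to show that it is non-negative for $w>0$.

By concavity, $\Psi(rx)\le r\Psi(x)$ for $x\ge0$. Taking $x=b$ gives $a\ge rb>0$. As $\sqrt3r>2$, it follows that $v>0$ and
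\[
rv-u=(\sqrt3r-2)a-(2r-\sqrt3)b\ge(\sqrt3r^2-4r+\sqrt3)b=\tfrac{65\sqrt3-112}{16}\,b>0.
\]
Hence $\Psi(u)\le\Psi(rv)\le r\Psi(v)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Apply Theorem~\ref{gap} with $\alpha=3/4$, $q=0.608$ and a small~$\gamma$. Let $m$ be the number of edges of $\Gamma[8,14]$. In this graph each twin of a vertex of $Y$ has degree~$8d$. Attach $3d$ new leaves to each of them, and call the result~$B$. It has $\frac{11}8m$ edges. Set $k=11N$.

Consider a set that omits a fraction $s$ of the twins of $X$ and a fraction $t$ of the twins of~$Y$. It is feasible exactly when $8s+14t\ge11$. It leaves uncovered $\frac38tm$ pendant edges, and the edges between omitted twins.

In the no-case, Lemma~\ref{line} gives
\[
\opt\le\Big(\frac{11}8-\frac{13}{48}+\gamma\Big)m=\Big(\frac{53}{48}+\gamma\Big)m.
\]

In the yes-case, omit the twins of $P$ and of~$Q$. We have $q^{3/4}<0.689$, because $0.608^3<0.225<0.689^4$. For small $\gamma$ this gives $s\ge0.311+2\gamma$, while $|t-0.608|\le\gamma$. Since $8\cdot0.311+14\cdot0.608=11$, the set is feasible. Hence
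\[
\opt\ge\Big(\frac{11}8-\frac38(0.608+\gamma)-\gamma\Big)m\ge(1.147-2\gamma)m.
\]
Finally, $53/48<1.1042$ and $0.963\cdot1.147>1.1045$. For small~$\gamma$, an algorithm of ratio $0.963$ therefore distinguishes the two cases.\qed

\section{Tight results near the polynomial cases}\label{tight}

\subsection{Almost semi-regular graphs}

\begin{theorem}\label{reghard}
Assume SSEH, and let $0<c<1/2$. For every sufficiently small $\eps>0$, ratio $1-c\eps$ is \textbf{NP}-hard on $\eps$-semi-regular bipartite graphs. This holds even for simple graphs with only two distinct degrees, which are within a factor $1+\eps$ of each other.
\end{theorem}

\begin{proof}
Fix $\zeta>0$ with $\frac{1-3\zeta}{2+\zeta}>c$, and let $\alpha=3/4$. The function $1+q-2q^{3/4}$ vanishes at $q=1$ and has derivative $-1/2$ there. So we can fix $q\in[1-\zeta,1)$, the fourth power of a rational, such that $\tau=1+q-2q^{3/4}$ lies in $(0,\zeta]$.

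Let $h$ be the least integer with $2h-1\ge1/\eps$, and set $\lambda=1/(2h)$ and $\gamma=\zeta\lambda/8$. Then $\lambda/\eps\to1$ as $\eps\to0$, and we may assume
\begin{equation}\label{smalllambda}
\lambda+\gamma\le J(\tau/4,\zeta).
\end{equation}

Let $T$ be a bipartite graph with classes $H_1\cup L_1$ and $H_2\cup L_2$, where $|H_i|=h$ and $|L_i|=2h$. Its edges are all pairs between $H_1$ and~$L_2$, all pairs between $L_1$ and~$H_2$, and an $(h-1)$-regular graph between $L_1$ and~$L_2$. Given $\Gamma$ from Theorem~\ref{gap}, let $B$ have classes $(H_1\cup L_1)\times X$ and $(H_2\cup L_2)\times Y$. Join $(u,x)$ to $(v,y)$ when $uv$ is an edge of $T$ and $xy$ is an edge of~$\Gamma$. The vertices over $H_1\cup H_2$ have degree $\Delta=2hd$. The others have degree $(1-\lambda)\Delta\ge\Delta/(1+\eps)$.

We count vertices in units of $hN$ and edges in units of $hN\Delta$. The budget $k$ is $\kappa=2+\tau$ units. Suppose that $K$ contains a fraction $a_i$ of the vertices over $H_i$ and a fraction $l_i$ of those over~$L_i$. Its size is $a_1+a_2+2l_1+2l_2$. Summing degrees,
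\begin{equation}\label{degsum}
\cov(K)=(1-\lambda)(a_1+a_2+2l_1+2l_2)+\lambda(a_1+a_2)-I(K),
\end{equation}
where $I(K)$ counts the edges with both endpoints in~$K$. The edges over $H_1\times L_2$ form a copy of $\Gamma[h,2h]$ and those over $L_1\times H_2$ form a copy of $\Gamma[2h,h]$. Each copy has one unit of edges.

In the yes-case, take $K=(H_1\times X)\cup(L_1\times P)\cup(H_2\times Q)$. Its size is within $3\gamma$ of $1+2(1-q^{3/4})+q=\kappa$. Moreover $a_1+a_2\ge2-\zeta-\gamma$ and $I(K)\le\gamma$. Discarding the vertices in excess of the budget loses at most $3\gamma$ units of edges. By~(\ref{degsum}),
\[
\opt\ge(1-\lambda)\kappa+\lambda(2-\zeta)-8\gamma=(1-\lambda)\kappa+\lambda(2-2\zeta).
\]

In the no-case, take an optimal $K$ of size exactly~$\kappa$. Since $a_1+a_2\le2$, some $l_i$ is at least $\tau/4$. If $a_{3-i}\le\zeta$, then $a_1+a_2\le1+\zeta$. Otherwise $I(K)\ge J(\tau/4,\zeta)-\gamma\ge\lambda$, by~(\ref{smalllambda}). In both cases~(\ref{degsum}) gives
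\[
\opt\le(1-\lambda)\kappa+\lambda(1+\zeta).
\]

The two bounds differ by $\lambda(1-3\zeta)$, and the larger is at most $\kappa\le2+\zeta$. Their ratio is thus at most $1-\lambda\frac{1-3\zeta}{2+\zeta}$, which is below $1-c\eps$ for small~$\eps$.\qed
\end{proof}

\subsection{Almost coverable instances}

\begin{theorem}\label{covhard}
Assume SSEH, and let $0<c<1/2$. For every sufficiently small $\eps>0$, ratio $1-c\sqrt\eps$ is \textbf{NP}-hard on $\eps$-coverable instances in simple unweighted bipartite graphs.
\end{theorem}

\begin{proof}
Fix a rational $\zeta\in(0,\frac14)$ with $(\frac12-2\zeta)(1-\zeta)>c$, and let $\alpha=1-\zeta$. By~(\ref{tail}), there is $s_0\in(0,\frac14)$ such that $J(s,1-2s)\ge(1-\zeta)s$ for all $s\le s_0$. Choose a rational $\mu$ between $(1-\zeta)\sqrt\eps$ and~$\sqrt\eps$. For small $\eps$ we have $\mu\le J(s_0,2\zeta)$.

Apply Theorem~\ref{gap} with $q=1-\mu$ and $\gamma=\zeta\mu^3/3$. Take $\ell$ such that $\mu\ell$ and $\zeta\mu\ell$ are integers, and let $m$ be the number of edges of $\Gamma[2\ell,\ell]$. Attach $\mu\ell d$ leaves to every twin of a vertex of~$X$. The resulting graph $B$ has $(1+\mu)m$ edges. Set $k=(2-(1-3\zeta)\mu)\ell N$. A set that \emph{omits} a fraction $s$ of the twins of $X$ and \emph{contains} a fraction $t$ of the twins of $Y$ is feasible exactly when
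\begin{equation}\label{budget}
2s-t\ge(1-3\zeta)\mu.
\end{equation}

In the yes-case, omit the twins of $P$ and of~$Q$. Since $\alpha\mu\le1-(1-\mu)^\alpha\le\mu$, we have $\alpha\mu-\gamma\le s\le\mu+\gamma$ and $t\le\mu+\gamma$. So $2s-t\ge(1-2\zeta)\mu-3\gamma$, and~(\ref{budget}) holds. At most $(\gamma+\mu(\mu+\gamma))m\le\mu^2|E|$ edges are uncovered. In particular, the instance is $\eps$-coverable.

In the no-case, a feasible set leaves at least $(J(s,1-t)+\mu s-\gamma)m$ edges uncovered. By~(\ref{budget}), $1-t\ge1-2s$ and $s\ge(1-3\zeta)\mu/2$. There are three cases:
\begin{enumerate}
\item if $s\ge\frac12-\zeta$, then $\mu s\ge(\frac12-\zeta)\mu$;
\item if $s_0\le s<\frac12-\zeta$, then $J(s,1-t)\ge J(s_0,2\zeta)\ge\mu$;
\item if $s<s_0$, then $J(s,1-t)\ge(1-\zeta)s\ge(\frac12-2\zeta)\mu$.
\end{enumerate}
So at least $((\frac12-2\zeta)\mu-\gamma)m$ edges are always uncovered.

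The ratio between the no-case and yes-case bounds on $\opt$ is at most $1-(\frac12-2\zeta)\mu+O(\mu^2)$, which is below $1-c\sqrt\eps$ for small~$\eps$. On a yes-instance, an algorithm of ratio $1-c\sqrt\eps$ would thus return, within its time bound, a solution whose value exceeds the no-case bound.\qed
\end{proof}

\section{The reduction and its analysis}\label{analysis}

In this section we prove Theorem~\ref{gap}.

\subsection{Description of the reduction}

Set $\xi=\gamma/6$ and $L=\ln(1/q)$. The constant $\eta$ will be small in terms of $\alpha$, $q$ and~$\xi$, and $\delta\le\eta$ is given by SSEH. Let $G$ be the input graph, with vertex set $U$ and $|U|=n$. We may assume $\delta n\ge2$.

Add a blank symbol~$*$ to~$U$. Let $\nu$ be the distribution giving mass $1-\alpha$ to $*$ and mass $\alpha/n$ to each vertex. We use two kinds of random pairs $(x,y)$.
\begin{description}
\item[Linked pair:] draw a uniform $z\in U$ and an independent bit $\omega$ with $\Pr[\omega=1]=\alpha$. Let $x$ and $y$ be independent random neighbors of~$z$, and replace $x$ by $*$ if $\omega=0$.
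\item[Free pair:] draw $x$ from $\nu$ and $y$ uniformly from~$U$, independently.
\end{description}
In both kinds, $x$ has law $\nu$ and $y$ is uniform.

Let $R=\lceil L/\delta\rceil$, $R'=\lceil\xi/\delta\rceil$ and $r=R+R'$. Draw independent pairs $(x_i,y_i)$ for $1\le i\le r$, the first $R$ linked and the last $R'$ free. Let $\bx$ and $\by$ be the \emph{multisets} $\{x_1,\dots,x_r\}$ and $\{y_1,\dots,y_r\}$. We first prove the two cases of Theorem~\ref{gap} for the random edge $(\bx,\by)$. We then turn its distribution into a simple regular graph.

\subsection{The yes-case}\label{yes}

Let $S$ have $\delta n$ vertices and expansion at most~$\eta$. Let $P_0$ consist of the multisets $\bx$ that meet~$S$, and $Q_0$ of the multisets $\by$ that avoid~$S$. Their probabilities are $1-(1-\alpha\delta)^r$ and $(1-\delta)^r$. As $\eta\to0$, these tend to $1-q^\alpha e^{-\alpha\xi}$ and $qe^{-\xi}$. For small $\eta$ they are therefore within $2\xi$ of $1-q^\alpha$ and~$q$, respectively.

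If $\bx\in P_0$ and $\by\in Q_0$, then $x_i\in S$ and $y_i\notin S$ for some~$i$. For a free pair this has probability at most~$\delta$. For a linked pair it has probability at most $\Pr[x\in S,z\notin S]+\Pr[z\in S,y\notin S]\le2\eta\delta$. So, for small~$\eta$,
\[
\Pr[\bx\in P_0,\ \by\in Q_0]\le2\eta\delta R+\delta R'\le2\eta(L+\delta)+\xi+\delta\le2\xi.
\]

\subsection{The no-case}\label{no}

Let $W$ be the random walk operator of~$G$. Norms and inner products of functions on $U$ refer to the uniform probability measure. Expansion is used only in the following lemma, an elementary form of the link between small-set expansion and higher norms studied in~\cite{BBHKSZ}.

\begin{lemma}\label{third}
Fix $\Lambda,\theta>0$. If $\eta$ is small enough in terms of $\Lambda$ and~$\theta$, and $G$ is a no-instance, then every $h:U\to[-1,1]$ with $\|h\|_2^2\le\Lambda\delta$ satisfies $\|Wh\|_3^3\le\theta\delta$.
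\end{lemma}

\begin{proof}
Set $\tau=\theta/(2\Lambda)$ and $A=\max\{1,5\Lambda/\tau^2\}$. Every set $S$ of at most $\delta n$ vertices has $\langle1_S,W1_S\rangle\le\eta\delta$. If $\delta n<|S|\le A\delta n$, a random subset of $S$ of size $\delta n\ge2$ contains any two given vertices of $S$ with probability at least $1/(2A^2)$. Hence
\begin{equation}\label{larger}
\langle1_S,W1_S\rangle\le2A^2\eta\delta\qquad\text{whenever }|S|\le A\delta n.
\end{equation}

Let $T=\{|Wh|>\tau\}$ and $T'=\{|h|>\tau/2\}$. Since $\|Wh\|_2\le\|h\|_2$, Markov's inequality gives $|T\cup T'|\le A\delta n$. On $T$ we have $\tau<W|h|\le\tau/2+W1_{T'}$. Applying~(\ref{larger}) to $T\cup T'$,
\[
\frac\tau2\cdot\frac{|T|}n\le\langle1_T,W1_{T'}\rangle\le2A^2\eta\delta.
\]
Thus $\|Wh\|_3^3\le\tau\|Wh\|_2^2+|T|/n\le(\theta/2+4A^2\eta/\tau)\delta\le\theta\delta$ for small~$\eta$.\qed
\end{proof}

\begin{lemma}\label{sound}
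If $\eta$ is small enough and $G$ is a no-instance, then all $[0,1]$-valued functions $f_0$ of $\bx$ and $g_0$ of $\by$ satisfy $\E[f_0g_0]\ge J(\E f_0,\E g_0)-5\xi$.
\end{lemma}

\begin{proof}
Put $f=\xi+(1-2\xi)f_0$ and $g=\xi+(1-2\xi)g_0$. These functions take values in $[\xi,1-\xi]$ and differ from $f_0$ and $g_0$ by at most~$\xi$. It therefore suffices to prove
\begin{equation}\label{goal}
\E[fg]\ge J(\E f,\E g)-\xi.
\end{equation}

Let $z_i$ and $\omega_i$ be the vertex and the bit used in the $i$th linked pair. For $0\le i\le R$, let $\mathcal F_i$ be generated by $z_1,\omega_1,\dots,z_i,\omega_i$. Set $M_i=\E[f\mid\mathcal F_i]$ and $M'_i=\E[g\mid\mathcal F_i]$. Given $\mathcal F_R$, the multisets $\bx$ and $\by$ are independent, so
\begin{equation}\label{end}
\E[fg]=\E[M_RM'_R]\ge\E J(M_R,M'_R).
\end{equation}
We show that $\E J(M_i,M'_i)$ can hardly decrease with~$i$. Fix $1\le i\le R$ and condition on an outcome of $\mathcal F_{i-1}$; the expectations in Steps~1 to~3 are conditional on it. The increments $D=M_i-M_{i-1}$ and $D'=M'_i-M'_{i-1}$ have mean zero.

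\smallskip\noindent
\textbf{Step 1: correlation.} Define
\[
h(u)=\E[f\mid x_i=u]-M_{i-1},\qquad h'(u)=\E[g\mid y_i=u]-M'_{i-1}
\]
on $U\cup\{*\}$ and on~$U$, respectively. Both take values in $[-1,1]$. Let $h_U$ be the restriction of $h$ to~$U$. Then $D'=(Wh')(z_i)$. Likewise $D=(Wh_U)(z_i)$ if $\omega_i=1$, and $D=h(*)$ otherwise. As $D'$ has mean zero and is independent of~$\omega_i$, we get $\E[DD']=\alpha\langle Wh_U,Wh'\rangle$. Also $\E[D^2]\ge\alpha\|Wh_U\|_2^2$. By Cauchy--Schwarz,
\begin{equation}\label{corr}
|\E[DD']|\le\rho\sqrt{\E[D^2]\,\E[D'^2]}.
\end{equation}

\smallskip\noindent
\textbf{Step 2: third moments.} Under the conditioning, $x_1,\dots,x_r$ are independent, and $x_i,\dots,x_r$ all have law~$\nu$. Since $f$ is symmetric in its arguments, $\E[f\mid x_j]-M_{i-1}=h(x_j)$ for every $j\ge i$. These are projections of $f-M_{i-1}$ onto at least $R'$ mutually orthogonal subspaces. Bessel's inequality gives $R'\,\E[h(x_i)^2]\le1$, and hence
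\[
\alpha\|h_U\|_2^2+(1-\alpha)h(*)^2\le\delta/\xi.
\]
In the same way $\|h'\|_2^2\le\delta/\xi$. With $\Lambda=1/(\alpha(1-\alpha)\xi)$, each of $\|h_U\|_2^2$, $h(*)^2$ and $\|h'\|_2^2$ is thus at most $\Lambda\delta$. For any fixed $\theta>0$ and small enough~$\eta$, Lemma~\ref{third} and $\delta\le\eta$ give
\begin{equation}\label{cubes}
\E\big[|D|^3+|D'|^3\big]\le2\theta\delta+(\Lambda\delta)^{3/2}\le3\theta\delta.
\end{equation}

\smallskip\noindent
\textbf{Step 3: Taylor expansion.} As in~\cite{DMN}, expand $J(M_i,M'_i)$ to second order around $(M_{i-1},M'_{i-1})$. Since $J$ is smooth on $[\xi,1-\xi]^2$, the remainder is at most $C(|D|^3+|D'|^3)$ in absolute value, where $C$ depends only on $\alpha$ and~$\xi$. The linear term has mean zero. By~(\ref{second}) and~(\ref{corr}), the quadratic term has mean
\[
\frac\psi2\left(\frac{\rho\,\E[D^2]}{\varphi(a)^2}+\frac{2\,\E[DD']}{\varphi(a)\varphi(b)}+\frac{\rho\,\E[D'^2]}{\varphi(b)^2}\right)\ge0,
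\]
where $a=\Phi^{-1}(M_{i-1})$ and $b=\Phi^{-1}(M'_{i-1})$. Together with~(\ref{cubes}), this gives
\[
\E J(M_i,M'_i)\ge J(M_{i-1},M'_{i-1})-3C\theta\delta.
\]

Now remove the conditioning and sum over~$i$. Since $\delta R\le L+1$, we obtain $\E J(M_R,M'_R)\ge J(\E f,\E g)-3C\theta(L+1)$. Choose $\theta=\xi/(3C(L+1))$, and then choose~$\eta$. With~(\ref{end}), this proves~(\ref{goal}).\qed
\end{proof}

\subsection{Implementation as a simple regular graph}

Let $\pi$ be the law of $(\bx,\by)$, with marginals $\pi_1$ and~$\pi_2$. Since $r$ is a constant, $\pi$ can be listed in polynomial time. Write $\alpha=\alpha_1/\alpha_2$ with positive integers $\alpha_1,\alpha_2$, and let $d_G$ be the degree of~$G$. All values of $\pi$ are multiples of $1/\Omega$, where $\Omega=(\alpha_2n^2d_G^2)^r$.

Each $\pi_1(\bx)$ is a divisor of $r!$ times $(\alpha/n)^j(1-\alpha)^{r-j}$ for some~$j$, and each $\pi_2(\by)$ is a divisor of $r!$ times~$n^{-r}$. So, with $c_0=r!\,\alpha_1^r(\alpha_2-\alpha_1)^r$, the numbers
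\[
w(\bx,\by)=\frac{c_0^2\,\Omega\,\pi(\bx,\by)}{\pi_1(\bx)\pi_2(\by)}
\]
are polynomially bounded integers. Choose a polynomially bounded prime $p$ larger than all of them and than~$\xi^{-2}$.

A \emph{block} is a copy of $\mathbb F_p^2$. The class $X$ consists of $\Omega\pi_1(\bx)$ blocks for each~$\bx$, and $Y$ consists of $\Omega\pi_2(\by)$ blocks for each~$\by$. Join $(u,u')$ in a block of $\bx$ to $(v,v')$ in a block of $\by$ when
\[
uv+u'+v'\in\{1,\dots,w(\bx,\by)\}\pmod p.
\]
The resulting graph $\Gamma$ is simple. Between two blocks, each residue contributes a $p$-regular graph. Hence every vertex of $\Gamma$ has degree $c_0^2\Omega^2p$, and a fraction $\pi(\bx,\by)$ of the edges joins blocks of $\bx$ to blocks of~$\by$. In the yes-case, the blocks of $P_0$ and of $Q_0$ from Section~\ref{yes} therefore form the required sets $P$ and~$Q$.

For the no-case, let $A$ be the $p^2\times p^2$ incidence matrix of one residue. Two distinct vertices of a block of $X$ have one common neighbor in $A$ if their first coordinates differ, and none otherwise. So $AA^{\mathsf T}$ equals $pI$, plus the all-ones matrix, minus a block-diagonal matrix with all-ones blocks. The last matrix is positive semidefinite, so $A$ has norm at most $\sqrt p$ on vectors of sum zero. Consequently, for two $[0,1]$-valued functions on two adjacent blocks, the average of their product over the edges is within $p^{-1/2}\le\xi$ of the product of their averages.

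Given $f:X\to[0,1]$ and $g:Y\to[0,1]$, let $f_0(\bx)$ and $g_0(\by)$ be their averages over the blocks of $\bx$ and of~$\by$. Then $\E f_0=\bar f$ and $\E g_0=\bar g$. By Lemma~\ref{sound},
\[
e(f,g)\ge\E[f_0g_0]-\xi\ge J(\bar f,\bar g)-6\xi=J(\bar f,\bar g)-\gamma.
\]
This completes the proof of Theorem~\ref{gap}.\qed

\medskip
Under SSEH and $\mathbf{P}\ne\mathbf{NP}$, the approximation threshold for arbitrary bipartite graphs thus lies between about $0.929$ and~$0.963$. Its exact value remains open.

\end{document}
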